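# Optimal Rates of Linear Time-Invariant Algorithms for Minimizing the Unweighted Sum of Squares from Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally tuned DIGing minimizes the unweighted sum of squares at the rate $1-\kappa+o(\kappa)$, where $\kappa$ is the Laplacian eigenvalue ratio. It sends two messages per iteration, and it can be implemented so that its whole state converges at this rate from any initial value. We determine the best worst-case rate of all linear time-invariant algorithms with these two properties, for identical agents with arbitrary finite memory coupled through the Laplacian of a fixed undirected graph. For $\kappa\le 0.99$, the infimal rate $\gamma$ solves
$$\sqrt\gamma\,\exp\Big(-\frac{\pi(1-\gamma)}{4\sqrt\gamma}\Big)=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},$$
so $1-\gamma\sim 8\sqrt\kappa/(\pi+2)$ as $\kappa\to0$. A formula with an elliptic integral covers every $\kappa<1$. With $c\ge2$ messages and $\kappa\le 1/2$, the optimal number of iterations per digit is $1+\Theta(\ln c/c)$ times that of Chebyshev acceleration.

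**Keywords:** DIGing, Worst-Case Convergence Rate, Lower Bound, Robustness to Initial Conditions, Optimal Parameter Design

## 1. Introduction

Gradient tracking lets a network of agents minimize a sum of local objectives at a linear rate, and DIGing (Nedić et al., 2017) is a standard algorithm of this kind. Tian et al. (2026a) optimized its step size and consensus gain for the unweighted sum of squares. For graphs whose nonzero Laplacian eigenvalues lie in $[\underline\lambda,\overline\lambda]$, they obtained the worst-case rate
$$\gamma_{\rm DIG}=\frac{4-\kappa^2+\kappa\sqrt{\kappa^2+8\kappa}}{2(\kappa^2+2\kappa+2)},\qquad \kappa=\underline\lambda/\overline\lambda .$$
This rate is never below $0.6$, and they concluded that faster convergence requires another iteration structure. Tian et al. (2026b) gave exact rates of DIGing and AugDGM for smooth strongly convex objectives, again for fixed structures.

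Several faster structures are known. Scaman et al. (2017), Kovalev et al. (2020) and Song et al. (2024) reach the optimal complexity up to constant factors. Sundararajan et al. (2020) and Zhang et al. (2024) design algorithms with tools from robust control. For average consensus, Yi et al. (2023) used a gain margin argument to show that one tap of local memory attains the Chebyshev rate
$$q=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\tag{1}$$
and that further taps do not help in the worst case.

The consensus protocols that attain (1) depend on their initial state. As Tian et al. (2026a) point out, minimizing the sum of squares differs from average consensus in allowing arbitrary initial values. In suitable coordinates, DIGing allows this for its entire state. The proportional-integral (PI) estimator of Freeman et al. (2006) has the same property. With one message per iteration, the property costs a state that grows without bound, while two messages avoid this growth (George et al., 2018; Ridgley et al., 2021).

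Elwin et al. (2014) found numerically that additional local states speed up the PI estimator. The accelerated PI estimator (Van Scoy et al., 2015; Kia et al., 2019) has the rate $1-\sqrt{2\kappa}+O(\kappa)$. To our knowledge, it is the fastest closed-form design with two messages, and no lower bound better than $q=1-2\sqrt\kappa+O(\kappa)$ was known for arbitrary memory.

In this paper, we determine how far a change of structure can improve $\gamma_{\rm DIG}$. We allow every finite-memory linear time-invariant (LTI) algorithm in which identical agents exchange $c$ messages per iteration through the Laplacian. The whole state must converge at the stated rate from every initial value.

- For $c=2$, Theorem 1 gives the exact infimal rate for every $\kappa\in(0,1)$. It equals $1-\frac{8}{\pi+2}\sqrt\kappa+O(\kappa)$, where $8/(\pi+2)\approx1.556$. Thus, for small $\kappa$, the accelerated PI estimator is not optimal, and $q$ cannot be approached.
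- For $c\ge2$ and $\kappa\le1/2$, Theorem 2 shows that the relative loss against $q$ has order exactly $\ln c/c$.

## 2. Preliminary

### 2.1 Problem Formulation and Notations

Agent $i$ holds a number $r_i$, and the agents solve
$$\min_{x\in\mathbb R}\ \frac12\sum_{i=1}^N(x-r_i)^2,\tag{2}$$
whose solution is $x^*=\frac1N\sum_i r_i$. Vector data are processed coordinate by coordinate. Bold letters stack the variables of all agents.

We write $\mathbb D$ for the open unit disc and $b_a(\zeta)=(a-\zeta)/(1-\bar a\zeta)$. For $a\in\mathbb D$, the map $b_a$ is an automorphism of $\mathbb D$ and is its own inverse. A holomorphic function is called *real* if it is real for real arguments.

### 2.2 Spectral Graph Theory

**Assumption 1.** The graph is fixed, undirected and connected, with weights $w_{ij}\ge0$. The nonzero eigenvalues of its Laplacian $\mathcal L$ lie in $\mathcal I=[\underline\lambda,\overline\lambda]$, where $0<\underline\lambda<\overline\lambda$.

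Each $\lambda\in\mathcal I$ occurs as an eigenvalue, for example for the complete graph with weights $\lambda/N$. The Joukowski map
$$\frac1{\Lambda(\phi)}=\frac{\overline\lambda-\underline\lambda}{4\underline\lambda\overline\lambda}\Big(q+\frac1q-\phi-\frac1\phi\Big)$$
defines a conformal map $\Lambda$ of $\mathbb D$ onto $(\mathbb C\cup\{\infty\})\setminus\mathcal I$, with $\Lambda(0)=0$ and $\Lambda(q)=\infty$.

### 2.3 Multivalued Functions

An unordered tuple $\{g_1(\zeta),\dots,g_c(\zeta)\}$ is a *$c$-valued holomorphic function* if the coefficients of $\prod_j(X-g_j(\zeta))$ are holomorphic. By the residue theorem, $\sum_j f(\zeta,g_j(\zeta))$ is then holomorphic for every holomorphic $f$. Hence $\{f(\zeta,g_j(\zeta))\}$ is again $c$-valued holomorphic.

We use the following standard form of Schwarz's lemma.

**Lemma 1.** Let $\{g_j\}$ be $c$-valued holomorphic on $\mathbb D$, and let $a\in\mathbb D$. Suppose that $|g_j|\le1$ and $g_j(\zeta)=O(|\zeta-a|)$ for all $j$. Then $\{g_j/b_a\}$ is $c$-valued holomorphic on $\mathbb D$, and $|g_j/b_a|\le1$.

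*Proof.* The symmetric functions of the $g_j/b_a$ have removable singularities at $a$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Ransford, 1995, Section 6.4). Apply this to the companion matrix and use the maximum principle. ∎

## 3. Algorithms for Minimizing the Unweighted Sum of Squares from Arbitrary Initial States

Tian et al. (2026a) study DIGing in the form
$$\begin{aligned}\boldsymbol x(k+1)&=(I-\varepsilon\mathcal L)\boldsymbol x(k)-\alpha\boldsymbol y(k),\\ \boldsymbol y(k+1)&=(I-\varepsilon\mathcal L)\boldsymbol y(k)+\boldsymbol x(k+1)-\boldsymbol x(k).\end{aligned}$$
The second recursion holds automatically if we set
$$\boldsymbol y(k)=\boldsymbol x(k)-\boldsymbol r-\varepsilon\mathcal L\boldsymbol p(k),\qquad \boldsymbol p(k+1)=\boldsymbol p(k)+\boldsymbol y(k).$$
Every choice of $\boldsymbol x(0)$ and $\boldsymbol p(0)$ then gives $\sum_i y_i(0)=\sum_i(x_i(0)-r_i)$, which is all that their convergence proof needs from the initialization. So, with optimal parameters, the whole state $(\boldsymbol x,\boldsymbol p)$ converges at the rate $\gamma_{\rm DIG}$ from any initial value. Each agent sends the two numbers $x_i$ and $p_i$.

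We keep these properties and leave the structure free. A *$c$-message algorithm* has a state $\xi_i$ of any finite dimension, and runs
$$\begin{aligned}u_i(k)&=C\xi_i(k)+Dr_i\in\mathbb R^c,& v_i(k)&=\textstyle\sum_j w_{ij}\big(u_i(k)-u_j(k)\big),\\ \xi_i(k+1)&=A\xi_i(k)+Bv_i(k)+Er_i,& x_i(k)&=F\xi_i(k)+Hv_i(k)+Jr_i.\end{aligned}\tag{3}$$
The real matrices in (3) are common to all agents and may depend on $\mathcal I$.

**Definition 1.** Algorithm (3) *achieves the rate* $\gamma\in(0,1)$ if the following holds for every graph satisfying Assumption 1, every $\boldsymbol r$ and every $\boldsymbol\xi(0)$. All outputs $x_i(k)$ tend to $x^*$, and the state has a limit $\boldsymbol\xi(\infty)$ with
$$\lim_{k\to\infty}\rho^{-k}\|\boldsymbol\xi(k)-\boldsymbol\xi(\infty)\|=0\qquad\text{for all }\rho\in(\gamma,1].$$
We denote by $\gamma_c$ the infimum of the rates achieved by $c$-message algorithms.

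**Remark 1.** The limit $\boldsymbol\xi(\infty)$ may depend on $\boldsymbol\xi(0)$. The rate refers to the whole state, so hidden states may neither drift nor settle more slowly. Our lower bounds use this requirement. They do not cover nonlinear, time-varying or agent-dependent algorithms.

## 4. Convergence Analysis and Optimal Parameter Design

### 4.1 Problem Transformation and Decomposition

We first replace algorithms by their characteristic functions, with $\sigma=1/z$ denoting the delay. Consider
$$Q(\sigma,\lambda)=\sum_{j=0}^cQ_j(\sigma)\lambda^j,$$
where the $Q_j$ are real and holomorphic in $|\sigma|<1/\gamma$. For an integer $m\ge1$, we use four conditions.

- **(Q1)** $Q(\sigma,\lambda)\ne0$ for $|\sigma|<1/\gamma$ and $\lambda\in\mathcal I$.
- **(Q2)** $Q_j(\sigma)=O(\sigma^j)$ as $\sigma\to0$.
- **(Q3)** The only zero of $Q_0$ is $\sigma=1$, and it has multiplicity $m$.
- **(Q4)** $Q=O\big((|\sigma-1|+|\lambda|)^m\big)$ near $(1,0)$, and $Q(1,\lambda)=O(\lambda^{m+1})$.

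The extra power of $\lambda$ in (Q4) is the cost of arbitrary initial states.

**Lemma 2.** (i) If a $c$-message algorithm achieves the rate $\gamma$, then some $Q$ satisfies (Q1)–(Q4) for some $m\ge1$.

(ii) If some $Q$ satisfies (Q1)–(Q4) with $m=1$, then every rate $\gamma'\in(\gamma,1)$ is achieved by a $c$-message algorithm.

*Proof.* (i) Projecting (3) onto an eigenvector of $\mathcal L$ with eigenvalue $\lambda$ gives a linear system with matrices
$$A_\lambda=A+\lambda BC,\quad E_\lambda=E+\lambda BD,\quad F_\lambda=F+\lambda HC,\quad J_\lambda=J+\lambda HD.$$
Let
$$P(z,\lambda)=\det(zI-A_\lambda),\qquad G(z,\lambda)=J_\lambda+F_\lambda(zI-A_\lambda)^{-1}E_\lambda.$$
For $\lambda\in\{0\}\cup\mathcal I$, the eigenvalues of $A_\lambda$ lie in $\{|z|\le\gamma\}\cup\{1\}$, and the eigenvalue $1$, if present, is semisimple. By the final value theorem, $\lim_{z\to1}G(z,\lambda)$ equals $1$ for $\lambda=0$ and $0$ for $\lambda\in\mathcal I$.

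Choose coordinates with $A=\operatorname{diag}(I_n,A')$, where $A'$ has spectral radius at most $\gamma$. The first block of $E$ vanishes because the state converges. The first block of $F$ vanishes because the limit of the output does not depend on the initial state.

By continuity of the roots, the multiplicity $n_0$ of the root $z=1$ of $P$ is constant on $\mathcal I$. Since $\mathcal I$ is infinite, the polynomials $P$ and $PG$ are divisible by $(z-1)^{n_0}$ and $(z-1)^{n_0+1}$, respectively. Thus
$$P=(z-1)^{n_0}P_1,\qquad G=(z-1)P_2/P_1\tag{4}$$
with polynomials $P_1,P_2$ in $(z,\lambda)$. Put $m=n-n_0\ge0$.

Set $z=1+\lambda s$ in the equation $(zI-A_\lambda)\xi=E_\lambda$, and divide its first block row by $\lambda$. As $\lambda\to0$, the right side converges, and the matrix tends to
$$\begin{bmatrix}sI-K_0&*\\0&I-A'\end{bmatrix},$$
where $K_0$ is the leading $n\times n$ block of $BC$. This has two consequences. First,
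$$\lambda^{-m}P_1(1+\lambda s,\lambda)\to\chi(s):=s^{-n_0}\det(sI-K_0)\det(I-A').$$
So $P_1$ has no term of total degree below $m$ in $(z-1,\lambda)$, the limit $\chi$ is a polynomial of degree $m$, and the convergence is locally uniform. Second, since the first block of $F$ vanishes, $G(1+\lambda s,\lambda)\to1$ locally uniformly for $s$ outside the spectrum of $K_0$.

Suppose that $\chi(0)\neq0$, and take a closed disc about $0$ that contains no zero of $\chi$. By (4), for small $\lambda\ne0$ the function $s\mapsto G(1+\lambda s,\lambda)$ is holomorphic on this disc and vanishes at its center. On the boundary it tends uniformly to $1$. This contradicts the mean value property.

Hence $\chi(0)=0$, which gives $m\ge1$ and $P_1(1,\lambda)=O(\lambda^{m+1})$. Therefore
$$Q(\sigma,\lambda)=\det(I-\sigma A-\sigma\lambda BC)/(1-\sigma)^{n_0}$$
satisfies (Q1), (Q3) and (Q4). Its degree in $\lambda$ is at most $\operatorname{rank}BC\le c$. Condition (Q2) holds because $\lambda$ occurs only in the product $\sigma\lambda$.

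(ii) Here $Q_1(1)=0$, so
$$(1-\sigma)\frac{Q}{Q_0}=(1-\sigma)\big(1+\lambda T_1(\sigma)\big)+\sum_{j=2}^c\lambda^j\sigma^{j-1}T_j(\sigma),\tag{5}$$
where the $T_j$ are real and holomorphic in $|\sigma|<1/\gamma$, with $T_j(0)=0$. The right side has no zero on the compact set $\{|\sigma|\le1/\gamma'\}\times\mathcal I$. This remains true when each $T_j$ is replaced by its Taylor polynomial $\sum_{l=1}^{\ell}t_{jl}\sigma^l$ with $\ell$ large.

Let the agents send $\boldsymbol p_1=\boldsymbol x,\boldsymbol p_2,\dots,\boldsymbol p_c$ and run
$$\begin{aligned}\boldsymbol x(k)&=\boldsymbol r-\sum_{j=1}^c\sum_{l=1}^{\ell}t_{jl}\,\mathcal L\boldsymbol p_j(k-l),\\ \boldsymbol p_2(k+1)&=\boldsymbol p_2(k)+\mathcal L\boldsymbol x(k),\\ \boldsymbol p_{j+1}(k+1)&=\mathcal L\boldsymbol p_j(k),\qquad 2\le j<c.\end{aligned}\tag{6}$$
The state consists of $\boldsymbol p_2,\dots,\boldsymbol p_c$ and registers for the last $\ell$ values of each $\mathcal L\boldsymbol p_j$. All of these may be initialized arbitrarily.

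At frequency $0$, the state is constant after $\ell$ steps, and the averages of $\boldsymbol x$ and $\boldsymbol r$ then agree. At frequency $\lambda\in\mathcal I$, the polynomial $\det(I-\sigma A_\lambda)$ is the truncated right side of (5). So the state converges at the rate $\gamma'$, and the update of $\boldsymbol p_2$ forces this component of $\boldsymbol x$ to zero. ∎

Next we map the roots of $Q$ in $\lambda$ into the disc, as in the gain margin method of Khargonekar and Tannenbaum (1985).

**Definition 2.** Let $\{\phi_j\}$ be a $c$-valued holomorphic function from $\mathbb D$ to $\mathbb D$. Put $\Pi(\zeta,\phi)=\prod_j(\phi-\phi_j(\zeta))$ and $\Phi=\prod_j\phi_j$. We call $\{\phi_j\}$ *$\gamma$-admissible of order $m\ge1$* if $\Pi$ is real and the following hold.

- **(A1)** $\phi_j(\zeta)=q+O(\zeta)$ as $\zeta\to0$, for all $j$.
- **(A2)** The only zero of $\Phi$ is $\zeta=\gamma$, and it has multiplicity $m$.
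- **(A3)** $\Pi=O\big((|\zeta-\gamma|+|\phi|)^m\big)$ near $(\gamma,0)$, and at least $m+1$ of the $\phi_j(\gamma)$ vanish.

**Lemma 3.** Some $Q$ satisfies (Q1)–(Q4) if and only if there is a $c$-valued $\gamma$-admissible function of order $m$.

*Proof.* Put $\zeta=\gamma\sigma$. The function $\nu(\phi)=1/(\Lambda(\phi)-\underline\lambda)$ is holomorphic and injective on $\mathbb D$. By (Q1), we can factor
$$Q(\sigma,\lambda)=Q(\sigma,\underline\lambda)\prod_{j=1}^c\big(1-(\lambda-\underline\lambda)\,\nu(\phi_j(\zeta))\big),\tag{7}$$
where the $\Lambda(\phi_j)$ are the roots in $\lambda$, padded with $\infty$ when the degree drops. The tuple $\{\nu(\phi_j)\}$ is $c$-valued holomorphic, and hence so is $\{\phi_j\}$. Conversely, given $\{\phi_j\}$, formula (7) with $Q(\sigma,\underline\lambda)\equiv1$ defines a function satisfying (Q1). Both constructions preserve realness.

Near $\phi=0$, the function $Q(\sigma,\Lambda(\phi))$ is $\Pi(\zeta,\phi)$ times a zero-free holomorphic function. So (Q3) and (Q4) are equivalent to (A2) and (A3).

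Finally, near $\sigma=0$ the $(-1)^jQ_j/Q_0$ are the elementary symmetric functions of the numbers $1/\Lambda(\phi_j)$. So (Q2) says that all these numbers are $O(\sigma)$, which is (A1). ∎

Condition (A3) gives $c\ge m+1\ge2$. This recovers the known fact that one message is not enough.

### 4.2 Optimal Parameter Design with Two Messages

We reduce the case $c=2$ to a scalar extremal problem and then solve it. For $w\in\mathbb C$, let $g(w)\ge0$ be the logarithm of the largest modulus of a root of $X^2-2wX+1$. The function $g$ is subharmonic, its sublevel sets are filled ellipses with foci $\pm1$, and $g(\sin\Theta)=|\operatorname{Im}\Theta|$.

For $a\in(0,1)$, call $(h,U)$ a *feasible pair at $a$* if $h$ is odd, real and holomorphic on $\mathbb D$, $U$ is harmonic on $\mathbb D$, and
$$h(a)=1,\qquad h'(a)=0,\qquad g(h(\omega))\le U(\omega)=U(-\omega)=U(\bar\omega).$$

**Lemma 4.** Let $a=\sqrt\gamma$. A two-valued $\gamma$-admissible function exists if and only if some feasible pair at $a$ has $U(a)\le\ln(a/q)$.

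*Proof.* The order must be $m=1$. Use the coordinate $\tau=b_\gamma(\zeta)$ and write $\tau=\omega^2$. Then $\zeta=\gamma$ corresponds to $\omega=0$, and $\zeta=0$ to $\omega=\pm a$.

Let $\{\phi_1,\phi_2\}$ be admissible. By (A1) and (A2), $\phi_1\phi_2=\tau e^{-2S(\tau)}$ with $S$ real and holomorphic, and $S(\gamma)=\ln(a/q)$. By (A3), $\phi_1+\phi_2$ vanishes at $\tau=0$. So
$$h(\omega)=\frac{(\phi_1+\phi_2)\,e^{S(\omega^2)}}{2\omega}$$
is odd, real and holomorphic. Moreover,
$$\phi_j=\omega\,e^{-S(\omega^2)}X_j,\qquad X_j^2-2hX_j+1=0.\tag{8}$$
In particular $\phi_j=O(\omega)$, and Lemma 1 gives $|\phi_j|\le|\omega|$. This says that $g\circ h\le U:=\operatorname{Re}S(\omega^2)$. Since $(X_j-1)^2=2(h-1)X_j$, condition (A1) is equivalent to $h(a)=1$ and $h'(a)=0$.

Conversely, add a nonnegative constant to $U$ so that $U(a)=\ln(a/q)$. Write $U=\operatorname{Re}S(\omega^2)$ with $S$ real, and define $\phi_1,\phi_2$ by (8). Their sum and product are even in $\omega$, and $|\phi_j|\le|\omega|<1$. The same identities give (A1)–(A3). ∎

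For $0<y<1$ and $y\le t\le1$, define
$$f_y(t)=\frac\pi2\sqrt{\frac{t^2-y^2}{1-y^2}}+3y\int_t^1\sqrt{\frac{s^2-t^2}{1-s^2}}\,\frac{ds}{s^2-y^2},\qquad M(y)=\min_{y\le t\le1}f_y(t).\tag{9}$$
The substitution $s^2=t^2\cos^2\varphi+\sin^2\varphi$ turns the integral in (9) into
$$\int_0^{\pi/2}\frac{s^2-t^2}{s^2-y^2}\,\frac{d\varphi}{s}.\tag{10}$$
By dominated convergence, $f_y(t)$ is jointly continuous, so $M$ is continuous.

The next two proofs use the coordinate $Y=2\omega/(1+\omega^2)$. It maps the upper half-disc onto the upper half-plane, the real diameter onto $(-1,1)$, and the upper semicircle onto the rest of the extended real line. For $0<t<1$, let
$$R(Y)=\sqrt{(t^2-Y^2)(1-Y^2)}$$
be the branch on the upper half-plane that is positive on $(-t,t)$. Then $R=\mp i|R|$ on $\pm(t,1)$, and $R=-|R|$ for real $Y$ with $|Y|>1$. The substitution above gives
$$K(t):=\int_t^1\frac{ds}{|R(s)|}=\int_0^{\pi/2}\frac{d\varphi}{s},\qquad \int_0^{\pi/2}\frac{R(y)\,d\varphi}{s^2-y^2}=\frac\pi2\quad(0<y<t).\tag{11}$$
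Thus $K$ decreases from $\infty$ to $\pi/2$ as $t$ increases from $0$ to $1$.

**Lemma 5.** Let $y=2a/(1+a^2)$. Every feasible pair at $a$ satisfies
$$\frac{y}{\sqrt{1-y^2}}\,U(a)\ge M(y).\tag{12}$$

*Proof.* Replace $(h,U,a)$ by $(h(\rho\omega),\,U(\rho\omega)+1-\rho,\,a/\rho)$, and let $\rho\uparrow1$ at the end. We may therefore assume that $h$ and $U$ extend across the unit circle, and that $g\circ h<U$ on $\overline{\mathbb D}$. We construct an analogue of the cubic Chebyshev polynomial adapted to $U$, and compare it with $h$ by counting zeros.

*Step 1: the comparison function.* For $t\in(0,1)$, remove from $\mathbb D$ the slit that corresponds to $Y\in[-t,t]$. Let $\vartheta$ be harmonic on the remaining domain, equal to $0$ on the slit and to $U$ on the circle. It is positive off the slit and has the symmetries of $U$.

Let $\Theta$ be the holomorphic function on the upper half-disc with $\operatorname{Im}\Theta=\vartheta$ and with $\operatorname{Re}\Theta=0$ on the imaginary axis. By reflection, using a square-root coordinate at the tips of the slit, $\Theta$ is continuous on the closed half-disc. As a function of $Y$, it has the following boundary values.

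- On $(-t,t)$ it is real, and $\Theta'>0$ by Hopf's lemma.
- On $\pm(t,1)$ the normal derivative of $\vartheta$ vanishes by symmetry, so $\operatorname{Re}\Theta=\pm\Theta(t)$.
- For real $Y$ with $|Y|>1$, we have $\operatorname{Im}\Theta=U$.

The function $\Theta/R$ is $O(|Y|^{-2})$ at infinity and has at most inverse-square-root singularities on the real line. Its imaginary part there is even. It equals $0$ on $(0,t)$, $\Theta(t)/|R|$ on $(t,1)$, and $-U/|R|$ on $(1,\infty)$. Cauchy's theorem gives
$$\Theta(t)K(t)=\int_1^\infty\frac{U\,ds}{|R|}.\tag{13}$$
If $y<t$, Cauchy's formula also gives
$$\frac{\Theta(y)}{R(y)}=\frac{2y}\pi\left[\Theta(t)\int_t^1\frac{ds}{|R|\,(s^2-y^2)}-\int_1^\infty\frac{U\,ds}{|R|\,(s^2-y^2)}\right].\tag{14}$$

The right side of (13) is continuous in $t$ and bounded as $t\to0$. It tends to infinity as $t\to1$, because $\min U>0$. Hence we can fix $t$ so that $\Theta(t)=3\pi/2$.

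Now $\mathcal T=\sin\Theta$ is real on the whole diameter. By reflection it extends to an odd holomorphic function on $\mathbb D$, continuous on $\overline{\mathbb D}$. Its zeros are the three simple zeros on the slit at which $\Theta=-\pi,0,\pi$.

*Step 2: if $y<t$, then $\Theta(y)\ge\pi/2$.* On the unit circle, every $\mu\in[0,1]$ satisfies
$$g(\mu h)\le g(h)<U=g(\mathcal T).$$
So $\mathcal T-\mu h$ has no zero on the circle. By the argument principle, it has exactly three zeros in $\mathbb D$ for all these $\mu$.

Suppose that $\Theta(y)<\pi/2$, and take $\mu=\sin\Theta(y)\in(0,1)$. Then $\mathcal T-\mu h$ vanishes at $\omega=0$ and $\omega=\pm a$. Its derivative at $a$ is positive, because $h'(a)=0$. Its value at $\omega=1$ is $-\cosh U(1)-\mu h(1)$, which is negative. So it has a fourth zero in $(a,1)$, a contradiction.

*Step 3: the estimate.* Denote the left side of (12) by $M_U$. Poisson's formula in the right half-plane of the variable $\sqrt{1-Y^2}=(1-\omega^2)/(1+\omega^2)$ reads
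$$M_U=\frac{2y}\pi\int_1^\infty\frac{s\,U\,ds}{\sqrt{s^2-1}\,(s^2-y^2)}.\tag{15}$$

If $t\le y$, the integrand in (15) is at least $U/|R|$. By (13),
$$M_U\ge3yK(t)\ge3yK(y)=f_y(y).$$

If $t>y$, multiply (14) by $t^2-y^2$. Substitute $\frac{t^2-y^2}{s^2-y^2}=1-\frac{s^2-t^2}{s^2-y^2}$, and cancel the terms coming from $1$ by (13). This gives
$$\sqrt{\frac{t^2-y^2}{1-y^2}}\,\Theta(y)+3y\int_t^1\sqrt{\frac{s^2-t^2}{1-s^2}}\frac{ds}{s^2-y^2}=\frac{2y}\pi\int_1^\infty\sqrt{\frac{s^2-t^2}{s^2-1}}\frac{U\,ds}{s^2-y^2}.$$
The left side is at least $f_y(t)$ by Step 2, and the right side is at most $M_U$ by (15). In both cases, $M_U\ge M(y)$. ∎

**Lemma 6.** For every $a\in(0,1)$, some feasible pair attains equality in (12).

*Proof.* We have $|\operatorname{Im}Y|\le\operatorname{Re}\sqrt{1-Y^2}$, because
$$\sqrt{1-Y^2}\pm iY=\frac{1\pm i\omega}{1\mp i\omega}$$
has positive real part. If $M(y)=f_y(1)=\pi/2$, we can therefore take
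$$h=\sin\frac{\pi Y}{2y},\qquad U=\frac{\pi}{2y}\operatorname{Re}\sqrt{1-Y^2}.\tag{16}$$

Otherwise, for $y<t<1$ define on the upper half-plane
$$\Theta_t(Y)=3Y\,R(Y)\int_t^1\frac{ds}{|R(s)|\,(s^2-Y^2)}.$$
Differentiating (9) gives
$$f_y'(t)=\frac{t}{R(y)}\Big(\frac\pi2-\Theta_t(y)\Big),\qquad\text{where}\quad \Theta_t(y)=3\int_0^{\pi/2}\frac ys\,\frac{R(y)\,d\varphi}{s^2-y^2}.$$
By (11), the measure $R(y)\,d\varphi/(s^2-y^2)$ has mass $\pi/2$. As $t\downarrow y$ it concentrates at $\varphi=0$, so $\Theta_t(y)\to3\pi/2$. Thus $f_y$ decreases near $t=y$ and has a minimizer $t\in(y,1)$. At this minimizer $\Theta_t(y)=\pi/2$. Replacing $\pi/2$ by $\Theta_t(y)$ in (9) gives $M(y)=3yK(t)$.

By the Plemelj formulas and the endpoint behavior of Cauchy integrals (Muskhelishvili, 1953), $\Theta_t$ is continuous up to the real line. Its real part is $\pm3\pi/2$ on $\pm(t,1)$, and it is real on the rest of the line. At infinity, $\Theta_t(Y)=3K(t)Y+O(1/Y)$.

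Hence $h=\sin\Theta_t$ extends by reflection to an odd real holomorphic function of $\omega\in\mathbb D$, with $h(a)=1$ and $h'(a)=0$. Put $U=3K(t)\operatorname{Re}\sqrt{1-Y^2}$. The subharmonic function $g\circ h-U$ has upper limit at most $0$ at every point of the circle, including the points where $Y=\infty$. So $g\circ h\le U$, and equality holds in (12). ∎

These lemmas determine the optimal rate with two messages.

**Theorem 1.** Under Assumption 1, the infimum $\gamma_2$ of the rates achieved by two-message algorithms (3), in the sense of Definition 1, is the unique solution in $(0,1)$ of
$$\frac12\ln\frac1\gamma+\frac{1-\gamma}{2\sqrt\gamma}\,M\Big(\frac{2\sqrt\gamma}{1+\gamma}\Big)=\ln\frac1q,\tag{17}$$
with $M$ as in (9). Every rate in $(\gamma_2,1)$ is achieved by an algorithm of the form (6).

If $\kappa\le\kappa_0:=\tanh^2\!\big(\ln(1+\sqrt2)+\pi/\sqrt2\big)=0.9919\ldots$, then (17) reduces to
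$$\sqrt{\gamma_2}\,\exp\Big(-\frac{\pi(1-\gamma_2)}{4\sqrt{\gamma_2}}\Big)=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.\tag{18}$$
In particular, $\gamma_2=1-\frac{8}{\pi+2}\sqrt\kappa+O(\kappa)$ as $\kappa\to0$.

*Proof.* Let $\Psi(\gamma)$ be the left side of (17). By Lemmas 5 and 6, its second term is the minimum of $U(a)$ over feasible pairs at $a=\sqrt\gamma$. The dilation $\omega\mapsto\rho\omega$ shows that this minimum is nonincreasing in $a$. Also $0\le M\le\pi/2$. So $\Psi$ decreases continuously and strictly from $\infty$ to $0$.

By Lemma 4, a two-valued $\gamma$-admissible function exists exactly when $\Psi(\gamma)\le\ln(1/q)$. Its order is one, so Lemmas 2 and 3 prove the first two assertions.

Next let $\varrho=\sqrt{(t^2-y^2)/(1-y^2)}\in[0,1]$. Using $1/s\ge1$ in (10), and then (11), we obtain
$$f_y(t)\ge\frac\pi2\big(\varrho+3y(1-\varrho)\big).$$
Hence $M(y)=\pi/2$ for $y\ge1/3$, that is, for $\sqrt\gamma\ge3-2\sqrt2$. At this endpoint, $\Psi=\ln(3+2\sqrt2)+\sqrt2\,\pi$. Since $\ln(1/q)=2\operatorname{artanh}\sqrt\kappa$, the endpoint corresponds to $\kappa=\kappa_0$. This proves (18).

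With $\delta=\ln(1/\gamma_2)$, equation (18) reads $\frac\delta2+\frac\pi2\sinh\frac\delta2=2\operatorname{artanh}\sqrt\kappa$, which gives the expansion. ∎

**Remark 2.** For $\kappa\le\kappa_0$, the parameters are explicit. Take $\gamma=\gamma_2$ and $\omega^2=\gamma(1-\sigma)/(1-\gamma^2\sigma)$. Formulas (8) and (16) give
$$\phi_\pm=\pm i\omega\exp\Big(-\frac{\pi(1+\gamma)}{4\sqrt\gamma}\cdot\frac{1\pm i\omega}{1\mp i\omega}\Big).$$
The gains in (6) are the Taylor coefficients at $\sigma=0$ of
$$T_1=-\frac1{\Lambda(\phi_+)}-\frac1{\Lambda(\phi_-)},\qquad T_2=\frac{1-\sigma}{\sigma\,\Lambda(\phi_+)\Lambda(\phi_-)}.$$
The rate of (6) tends to $\gamma_2$ as the memory length $\ell$ grows.

**Remark 3.** For $\kappa\le2(\sqrt2-1)$, the rate of the accelerated PI estimator (Kia et al., 2019) can be written as $(2-\eta)/(2+\eta)$, where $\eta^2=2+\kappa-2\sqrt{1-\kappa}$. The rates compare as follows.

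| | DIGing | Accelerated PI | Optimum $\gamma_2$ | Prescribed initial state, $q$ |
|---|---|---|---|---|
| $\kappa=0.5$ | 0.736 | 0.315 | 0.269 | 0.172 |
| $\kappa=0.1$ | 0.923 | 0.633 | 0.603 | 0.519 |
| $\kappa=0.01$ | 0.991 | 0.868 | 0.856 | 0.818 |
| $1-\text{rate}$ as $\kappa\to0$ | $\kappa$ | $\sqrt{2\kappa}$ | $\frac{8}{\pi+2}\sqrt\kappa$ | $2\sqrt\kappa$ |

As $\kappa\to0$, arbitrary initial states cost two-message algorithms the factor $(\pi+2)/4\approx1.285$ in iterations per digit.

### 4.3 Optimal Rates with More Messages

The ratio $\ln q/\ln\gamma_c$ compares the optimal number of iterations per digit with that of Chebyshev acceleration. The next theorem gives its exact order of approach to one.

**Theorem 2.** Suppose that Assumption 1 holds with $\kappa\le1/2$. There is an absolute constant $C_1>0$ such that, for every $c\ge2$, the rate $\gamma_c$ of Definition 1 satisfies
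$$1+C_1\frac{\ln c}{c}\ \le\ \frac{\ln q}{\ln\gamma_c}\ \le\ 1+8\,\frac{\ln c}{c}.$$

*Proof.* For $\gamma\in(q,1)$, write
$$\delta=\ln\frac1\gamma,\qquad \Delta=\frac{\ln q}{\ln\gamma}-1,\qquad \theta=\frac q\gamma=e^{-\Delta\delta}.$$
Since $\kappa\le1/2$, we have $(1+\Delta)\delta=\ln(1/q)\le1.77$. Consequently,
$$1-q\ge1-\gamma\ge0.46\,\delta,\qquad 0.46\,\Delta\delta\le1-\theta\le\Delta\delta,\qquad \sinh\delta\le1.62\,\delta.\tag{19}$$

**Upper bound.** Choose $\gamma$ so that $\Delta=8\ln c/c$. Put $\beta(v)=b_q(v)/b_q(1/\theta)$ and
$$V(\zeta,v)=(1-qv)^{c-1}\left[1-\theta v+\Big(\theta v-\frac\zeta\gamma\Big)\frac{1-\gamma^2}{1-\gamma\zeta}\,\beta(v)^{c-1}\right].$$
This function is real, and it is a polynomial of degree at most $c$ in $v$. For $\zeta\in\mathbb D$ and $|v|\le1$,
$$|\beta(v)|\le\frac{1-\gamma}{1/\theta-q}=\frac{\sinh(\delta/2)}{\sinh((1+2\Delta)\delta/2)}\le\frac1{1+2\Delta}.$$
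Writing $\theta v-\zeta/\gamma=(\theta v-1)+(1-\zeta/\gamma)$ and using (19), we also get
$$\Big|\Big(\theta v-\frac\zeta\gamma\Big)\frac{1-\gamma^2}{1-\gamma\zeta}\Big|\le2|1-\theta v|+2\sinh\delta\le\Big(2+\frac8\Delta\Big)|1-\theta v|.$$

Since $\Delta\le3$, we have $\ln(1+2\Delta)\ge0.6\Delta$. Therefore
$$(1+2\Delta)^{c-1}\ge c^{2.4}>2+\frac{c}{\ln c}=2+\frac8\Delta.$$
So $V$ has no zero with $|v|\le1$, and $V(\zeta,v)=V(\zeta,0)\prod_{j=1}^c(1-v\psi_j(\zeta))$ with $|\psi_j|<1$.

Define $\phi_j=b_q(\zeta\psi_j)$. Then (A1) holds, and
$$\Phi(\zeta)=q^c\,\frac{V(\zeta,\zeta/q)}{V(\zeta,q\zeta)}=q^c\,\frac{(1-\zeta)^{c-1}(1-\zeta/\gamma)}{V(\zeta,q\zeta)}$$
gives (A2) with $m=1$. The polynomial
$$V(\gamma,v)=(1-qv)^{c-1}(1-\theta v)\big(1-\beta(v)^{c-1}\big)$$
has a double zero at $v=1/\theta$. So two of the $\phi_j(\gamma)$ vanish, which gives (A3). By Lemmas 2 and 3, $\gamma_c\le\gamma$.

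**Lower bound.** Let $\gamma\in(\gamma_c,1)$, and choose an achieved rate $\gamma'<\gamma$. Lemmas 2 and 3 give a $\gamma'$-admissible function of some order $m<c$. By Lemma 1, it satisfies $|b_q(\phi_j(\zeta))|\le|\zeta|$. Replacing $\zeta$ by $\gamma'\zeta/\gamma$, we obtain a $\gamma$-admissible function of the form
$$\phi_j=b_q(\zeta\psi_j),\qquad |\psi_j|\le\gamma'/\gamma<1,$$
where $\{\psi_j\}$ is $c$-valued holomorphic.

By (A3), at least $m+1$ of the $\psi_j(\gamma)$ equal $q/\gamma$. In particular $\gamma>q$. Remove $m$ of these values, and call the remaining values $a_1,\dots,a_{c-m}$. We may assume that $\Delta$ is below a small absolute constant, since otherwise $\Delta\ge C_1\ln c/c$ already holds for small $C_1$. The constants in Steps 1 and 3 are absolute.

*Step 1: few of the $a_l$ are close to $\theta$.* Put
$$Z(\zeta)=\sum_j\frac{1+\psi_j}{1-\psi_j},\qquad L(\zeta,v)=\sum_j\log(1-v\psi_j(\zeta)).$$
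We compute $\Phi'/\Phi$ at $\zeta=q$ in two ways.

Near $q$, we have $\Phi=q^c\exp\big(L(\zeta,\zeta/q)-L(\zeta,q\zeta)\big)$. The functions $L(\zeta,1)$ and $L(\zeta,q\zeta)$ are holomorphic on $\mathbb D$, with imaginary parts bounded by $c\pi/2$. So their derivatives at $q$ are $O(c/\delta)$. Since $\partial_vL(q,1)=(c-Z(q))/2$, we get
$$\frac{\Phi'(q)}{\Phi(q)}=-\frac{Z(q)}{2q}+O(c/\delta).$$

By (A2), we also have $\Phi=b_\gamma^me^{-S}$, with $\operatorname{Re}S\ge0$ and $\operatorname{Re}S(0)\le c\ln(1/q)$. The Herglotz representation gives $|S'(q)|\le2\operatorname{Re}S(0)/(1-q)^2=O(c/\delta)$. Thus
$$\frac{\Phi'(q)}{\Phi(q)}=-\frac{m}{\gamma-q}+O(c/\delta).$$

It follows that $Z(q)=2m\theta/(1-\theta)+O(c/\delta)$. Now $\operatorname{Re}Z>0$ and $b_\gamma(q)=O((1-\theta)/\delta)$. Harnack's inequality therefore yields
$$\operatorname{Re}Z(\gamma)\le\frac{2m\theta}{1-\theta}+O(c/\delta).$$
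The $m$ removed values contribute $m(1+\theta)/(1-\theta)$ to the left side. Hence $\sum_l(1-|a_l|^2)/|1-a_l|^2=O(c/\delta)$. Put $\rho_l=|b_\theta(a_l)|$. Since $|1-\theta a_l|\ge\theta|1-a_l|$, we obtain
$$\sum_l(1-\rho_l^2)=\sum_l\frac{(1-\theta^2)(1-|a_l|^2)}{|1-\theta a_l|^2}=O(c\Delta).\tag{20}$$

*Step 2: the $\psi_j$ move slowly near $\gamma$.* Let $\mathcal B=b_\theta\prod_lb_{a_l}$. We claim that
$$|\mathcal B(\psi_j(\zeta))|\le|b_\gamma(\zeta)|\qquad\text{for all }\zeta\in\mathbb D\text{ and all }j.\tag{21}$$
This is a variant of the Schwarz lemmas of Nokrane and Ransford (2001) and Bharali (2007). By Lemma 1, it suffices to show that $\mathcal B(\psi_j(\zeta))=O(|\zeta-\gamma|)$ as $\zeta\to\gamma$.

Let $\widetilde\Pi(\zeta,\psi)=\prod_j(\psi-\psi_j(\zeta))$. For $\zeta\neq0$, it equals $\Pi(\zeta,b_q(\zeta\psi))$ times a zero-free holomorphic function. By (A3), it vanishes to total order at least $m$ at $(\gamma,\theta)$.

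For a root $\psi_j(\zeta)$ near some $a_l\ne\theta$, we have $\mathcal B(\psi_j)=O(|\widetilde\Pi(\gamma,\psi_j)|)=O(|\zeta-\gamma|)$. For a root near $\theta$, let $n\ge1$ be the number of $a_l$ equal to $\theta$. Expanding $\widetilde\Pi(\zeta,\psi_j)=0$ gives
$$|\psi_j-\theta|^{m+n}=O\Big(|\zeta-\gamma|\,\big(|\zeta-\gamma|+|\psi_j-\theta|\big)^{m-1}\Big).$$
If $|\psi_j-\theta|\ge|\zeta-\gamma|$, this implies $|\psi_j-\theta|^{n+1}=O(|\zeta-\gamma|)$. Otherwise that bound is immediate. Since $\mathcal B$ vanishes to order $n+1$ at $\theta$, (21) follows.

*Step 3: counting zeros.* For $s\in[0,1]$,
$$\int_{1/4}^{1/2}\ln\frac{1-\rho s}{|\rho-s|}\,d\rho=O(1-s^2).$$
Indeed, the integral is uniformly bounded, and for $s\ge3/4$ the integrand is at most $8(1-s^2)$.

On the circle $\Gamma=\{|b_\theta(\psi)|=\rho\}$, we have $|b_{a_l}(\psi)|\ge|\rho-\rho_l|/(1-\rho\rho_l)$. Averaging over $\rho$ and using (20), we can choose $\rho\in[1/4,1/2]$ so that
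$$|\mathcal B|\ge\tfrac14e^{-C_0c\Delta}\quad\text{on }\Gamma,\tag{22}$$
where $C_0$ is an absolute constant.

On and inside $\Gamma$, we have $|\psi-\theta|\le2(1-\theta)$, so $q/\psi=\gamma+O(\Delta\delta)$. The points
$$\zeta_\mu(\psi)=(1-\mu)\gamma+\mu q/\psi,\qquad 0\le\mu\le1,$$
therefore lie in $\mathbb D$. After enlarging $C_0$, they satisfy $|b_\gamma(\zeta_\mu(\psi))|\le C_0\Delta$.

Suppose that $C_0\Delta<\frac14e^{-C_0c\Delta}$. By (21) and (22), the function $\psi\mapsto\widetilde\Pi(\zeta_\mu(\psi),\psi)$ has no zero on $\Gamma$. So its number of zeros inside $\Gamma$ does not depend on $\mu$. For $\mu=0$, there are at least $m+1$. For $\mu=1$, the function is $\Phi(q/\psi)$ times a zero-free function, so by (A2) there are exactly $m$. This is a contradiction.

Hence $4C_0\Delta\,e^{C_0c\Delta}\ge1$. If $\Delta<\ln c/(4C_0c)$, the left side is less than $c^{-3/4}\ln c<1$. So $\Delta\ge C_1\ln c/c$ for a suitable absolute $C_1>0$. Letting $\gamma\downarrow\gamma_c$ completes the proof. ∎

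## 5. Conclusion

We have determined how far DIGing can be improved on the unweighted sum of squares by LTI algorithms of the form (3) whose whole state converges from arbitrary initial values. With two messages, the infimal worst-case rate is given by (17), and algorithm (6) approaches it as its memory grows. For $\kappa\le1/2$, no fixed number of messages reaches the Chebyshev rate, and the relative loss has order $\ln c/c$. The exact value of $\gamma_c$ for $c\ge3$ and the memory needed to come within a given distance of $\gamma_2$ remain open.
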